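# Mask Leakage and Noise Copying in Self-supervised Field Reconstruction via Tensor Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** FieldFormer reconstructs a physical field with a Tucker model whose core is an attention map computed from the observations. Its published recoverability bound counts the nonzeros of that core. We study how far the guarantee can be improved when the dependence of the core on the data is taken into account. We consider bounded cubic fields of side $I$, sampled independently at a fixed rate $\rho$ in Gaussian noise of level $\sigma\le1$. The model has one head, tanh output, polynomially bounded weights, stride $S$ and embedding dimension $M$. We prove that, however dense the core is, its dependence on the data adds at most a constant times $(M/S^3)(1+\log\min\{1/\sigma,I\})$ to the mean squared error. An example on a constant field attains this order of generalization error when the noise is small, the window is at least a power of $I$, and the stride is at most a small power of the window. Cleaner data therefore permit worse generalization. For the same field, with small fixed noise, large fixed stride and windows of intermediate size, we show that every optimal solution retains a fraction close to $\min\{1,2M/(\rho S^3)\}$ of the observed noise energy. This happens although the trainable parameters are far fewer than the observations.

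## I. Introduction

Radio maps and ocean sound speed fields are three-dimensional arrays of which only a small part can be measured. Filling in the rest requires a prior. Low-rank priors and trained neural priors fix a set of candidate fields before the measurements are taken, and their recoverability is analyzed by bounding the size of that set [2]–[4].

The FieldFormer of Chen, Li, Cheng, Fu, Wu and Theodoridis [1] works differently. It cuts the zero-filled observations into cubes, computes an attention map between the cubes, and uses this map as a Tucker core. The candidate set is thus built from the same data to which it is fitted.

The analysis in [1] removes this dependence by passing to all Tucker models with a sparse core. The resulting bound grows with the number of nonzeros, which the fitting criterion does not control. One might hope to count the trainable parameters instead. This leads to the question: *What does it cost, in reconstruction error, to compute the attention from the observations?*

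**Contributions.** We answer this question for the single-head model under independent sampling and Gaussian noise, as specified in Sec. II-A. Put $L=1+\log\min\{1/\sigma,I\}$.

1. Theorem 1 is a recoverability guarantee without any sparsity assumption. Up to a constant, the mean squared error is at most the representation error, plus a parameter-counting term, plus $ML/S^3$.
2. Theorem 2 shows that the last term is of the right order for generalization, for small noise and suitable windows and strides. In the example, the queries store the sampling mask in their binary digits. With no noise and any fixed stride, $M=4$ already gives an exact minimizer whose error stays bounded away from zero as $I\to\infty$.
3. Theorem 3 concerns *all* minimizers. For a constant field, small fixed noise, large fixed stride and $I^\theta\le K\le I^{1-\theta}$, where $K$ is the window, it identifies the fraction of noise they retain.

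**Notations:** Tensors are identified with vectors when convenient. We write $[J]=\{1,\dots,J\}$ and $x_+=\max\{x,0\}$. The symbols $\ast$ and $\circ$ denote the entrywise and outer products. A subscript $\Omega$ restricts a Frobenius norm or inner product to the entries in $\Omega$. The positive constants $c,C$ may change from line to line. They depend only on $\rho$ and, where it appears, on $\theta$. "With high probability" means with probability tending to one as $I\to\infty$.

## II. Problem Statement and Prior Art

### A. Problem Setup

The ground truth is a fixed tensor $X_\natural\in[-1,1]^{I\times I\times I}$ with $n=I^3$ entries. We observe
$$
Y=O\ast(X_\natural+\sigma\gamma),\qquad 0\le\sigma\le1. \tag{1}
$$
The entries of $O$ are Bernoulli with fixed mean $\rho\in(0,1)$, those of $\gamma$ are standard normal, and all are independent. The support of $O$ is $\Omega$.

Choose a window $K$ and a stride $S$ with $S\le K\le I/2$ such that $J=(I-K)/S+1$ is an integer. Then $I/(2S)\le J\le I/S$. Sliding the window over $Y$ gives $N=J^3$ cubes $p_j\in\mathbb R^{K^3}$, indexed by $j\in[J]^3$. Their queries and keys are $q_j=W_Q^{\mathsf T}p_j$ and $k_j=W_K^{\mathsf T}p_j$ in $\mathbb R^M$. The attention map has rows
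$$
A(j,\cdot)=\operatorname{SparseMax}\big((\langle\hat q_j,\hat k_{j'}\rangle)_{j'}\big),\qquad \hat x=\frac{x}{\max\{\|x\|,1/\beta\}}. \tag{2}
$$
These are the cosine scores of [1], with a floor that keeps them defined at zero. With the tensorization of [1], the output is
$$
X=\tanh G,\qquad G=\sum_{j,j'}A(j,j')\,v^1_{j_1j_1'}\circ v^2_{j_2j_2'}\circ v^3_{j_3j_3'}, \tag{3}
$$
where the $v^l_{xy}$ are the columns of the value matrix $V_l\in\mathbb R^{I\times J^2}$.

The *feasible set* $\mathcal F(Y)$ consists of the outputs for which $W_Q,W_K,V_1,V_2,V_3$ have Frobenius norm at most $\beta$. We take $\beta=I^{10}$; a larger fixed exponent changes only the constants. The set is compact, and an *optimal solution* is a minimizer of
$$
\min_{X\in\mathcal F(Y)}\|Y-X\|_\Omega^2. \tag{4}
$$

### B. Prior Art and Remaining Challenges

**Bounds for fixed model classes:** Theorem 1 of [1], which builds on [2], bounds the root mean squared error by a sum of generalization, noise and representation terms. Apart from logarithmic and norm factors, its generalization term is $((\|A\|_0+3IJ^2)/|\Omega|)^{1/4}$. Here $\|A\|_0$ can be as large as $N^2$. Its noise term does not decrease with the number of samples. Minimax bounds are known for sparse factor models [3], [4]. They concern classes that do not depend on $Y$.

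**Self-supervision:** A model that sees its own target may learn to copy it. Blind-spot methods avoid this by hiding the predicted entries from the input [5], and recent high-dimensional analyses study such masked models [6], [7]. Criterion (4) hides nothing, and the zeros of its input also reveal $\Omega$.

**Information leakage:** Generalization can be controlled by the information that an output carries about the sample [8], [9]. We use the change-of-measure principle of [9]. The difficulty here is that the relevant sample is the mask. Noise is present only where the mask equals one, so the covariance of the noise in the queries also depends on the mask and may be singular. We handle this with a leverage-score argument of Cohen et al. [10], combined with double sampling in the manner of Vapnik and Chervonenkis.

## III. Proposed Construction

In this section, we show that the attention module can apply a ReLU network to its own input. This provides the examples used in Sec. IV.

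### A. Preliminaries

**SparseMax:** This map is the Euclidean projection onto the probability simplex [11]. It sends scores $s_j$ to $(s_j-\tau)_+$, where the threshold $\tau$ makes the sum equal to one.

**Cells and networks:** *Cell* $j$ is the $S\times S\times S$ block at the first corner of cube $j$. The cells are disjoint and tile $[JS]^3$. Let $y_j\in\mathbb R^{S^3}$ be the restriction of $Y$ to cell $j$. A *network* with $U$ units is a map
$$
F(z)=\sum_{a=1}^U(\langle w_a,z\rangle+b_a)_+\,T_a,\qquad z\in\mathbb R^{M-3},
$$
where each $T_a$ is an $S\times S\times S$ tensor of rank at most one. Every one-hidden-layer ReLU network with values in $\mathbb R^{S^3}$ has this form, since each $T_a$ may be supported on a single entry.

All examples use the following setting, in which we write $\alpha=\operatorname{artanh}(1/2)$.

*Assumption 1:* $X_\natural\equiv1/2$, $M\ge4$, and $K\ge I^\theta$ for a fixed $\theta>0$.

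### B. Programming the Keys

We call the diagonal cubes $p_{(a,a,a)}$, $a\le H$, *anchors*.

*Lemma 1:* Under Assumption 1, the following hold with high probability.

(i) The numbers $\mu_j=2\langle p_j,\mathbf 1\rangle/(\rho K^3)$ satisfy $|\mu_j-1|\le1/K$ for all $j$.

(ii) Let $H\le\min\{J,K/2\}$, let $W:\mathbb R^{K^3}\to\mathbb R^M$ be linear, and let $u_a$ be targets with $\|u_a-Wp_{(a,a,a)}\|\le3$. There is a linear map $W'$ with $\|W'-W\|_F\le3H$ that sends anchor $a$ to $u_a$ for each $a\le H$. It satisfies $\|W'p_j-Wp_j\|\le6H/K$ for every other cube.

*Proof:* See Appendix A. ∎

Part (i) supplies an almost constant feature, which serves as a bias. Part (ii) lets us store network weights in the keys of a few cubes.

*Lemma 2:* Suppose that the conclusions of Lemma 1 hold. Let $B\in\mathbb R^{(M-3)\times S^3}$ and $z_j=By_j$. Take a network with $U\ge1$ units, and let $R\ge1$ bound all $\|z_j\|$, $\|w_a\|$ and $|b_a|$. Let $0<\eta\le1/(4R\sqrt U)$, and let $Z\ge4$ be an integer with $H=2(U+Z)\le\min\{J,K/100\}$.

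Then there are parameters for which $G=\alpha$ outside the cells and, on cell $j$,
$$
G=\alpha+g_j\sum_{a=1}^U\Big(\frac{\langle w_a,z_j\rangle}{\mu_j}+b_a+\zeta_j\Big)_+T_a. \tag{5}
$$
Here $1-\eta^2R^2\le g_j\le1$ and $0\le\zeta_j\le1/(Z\eta^2)$. The matrices $W_Q,W_K$ have Frobenius norm at most $CH+\|B\|_F$. The entries of the $V_l$ have magnitude at most $2+\eta^{-2}\max_a\|T_a\|_F$.

*Proof:* See Appendix B. ∎

### C. Using Both Queries and Keys

Lemma 2 transmits data only through the queries. The keys provide a second channel of the same size.

*Lemma 3:* Under Assumption 1, fix $S,M,\sigma$, matrices $B_1,B_2\in\mathbb R^{(M-3)\times S^3}$, networks $F_1,F_2$, and $\varepsilon>0$. With high probability, there is a feasible field whose $G$ is entrywise within $\varepsilon$ of
$$
\alpha+F_1(B_1y_j)+F_2(B_2y_j)
$$
on cell $j$, for all but $\varepsilon N$ cells.

*Proof:* See Appendix C. ∎

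## IV. Recoverability Analysis

We first prove an upper bound for an arbitrary ground truth. Assumption 1 is not needed for it.

*Definition 1:* With $L=1+\log\min\{1/\sigma,I\}$, let
$$
\Lambda_0=\frac{n\log(2S)}{S^2}+K^3M\log I,\qquad \Lambda=MNL+\Lambda_0 .
$$

Up to constants and logarithms, $\Lambda_0$ is the number of trainable parameters, $3IJ^2+2K^3M$. The term $MNL$ accounts for the dependence of the attention on the data.

*Lemma 4:* There are a finite set $\mathcal W$ of linear maps $\Phi:\mathbb R^n\to\mathbb R^{2MN}$ and finite lists $\mathcal L(z)\subset[-1,1]^n$, $z\in\mathbb R^{2MN}$, all independent of the data, with the following properties. If $\|Y\|_F\le4\sqrt n$, every feasible field is entrywise within $S^{-2}$ of a member of $\mathcal L(\Phi Y)$ for some $\Phi\in\mathcal W$. Moreover,
$$
\log|\mathcal W|+\max_z\log|\mathcal L(z)|\le C\Lambda_0,\qquad 
\log\Big|\bigcup_z\mathcal L(z)\Big|\le C(MN\log I+\Lambda_0).
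$$

*Proof:* See Appendix D. ∎

The model therefore sees the data through $2MN$ linear measurements. The next lemma bounds what any decoder can gain from such measurements. It needs no continuity of the decoder and no bound on the conditioning of the measurements.

*Lemma 5:* Let $0<\sigma\le1$ and let $\Phi:\mathbb R^n\to\mathbb R^r$ be a fixed linear map. For each $z\in\mathbb R^r$, let $\mathcal E(z)\subset[0,1]^n$ be a list of at most $e^D$ vectors, depending measurably on $z$. For $t\ge0$, with probability at least $1-6e^{-t}$, every $w\in\mathcal E(\Phi Y)$ satisfies
$$
\sum_{i}w_i\le\frac4\rho\sum_{i\in\Omega}w_i+C\Big(r\log\frac e\sigma+D+t\Big).
$$

*Proof:* See Appendix E. ∎

*Lemma 6:* Let $r_0=\min\{2MN,|\Omega|\}$. With probability at least $1-Ce^{-I}$, every feasible $X$ satisfies
$$
|\langle\gamma,X-X_\natural\rangle_\Omega|\le\big(\sqrt{r_0}+C\sqrt{\Lambda_0}\big)\|X-X_\natural\|_\Omega+C\Lambda_0 .
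$$

*Proof:* See Appendix F. ∎

Lemmas 5 and 6 control overfitting to the mask and to the noise, respectively. Together they give the guarantee.

*Theorem 1 (Recoverability):* In the setup of Sec. II-A, the following hold with probability at least $1-Ce^{-I}$.

(a) Every feasible $X$ satisfies
$$
\|X-X_\natural\|_F^2\le C\|X-X_\natural\|_\Omega^2+C\Lambda. \tag{6}
$$

(b) Every optimal solution $X^\ast$ satisfies
$$
\|X^\ast-X_\natural\|_F^2\le C\min_{X\in\mathcal F(Y)}\|X-X_\natural\|_F^2+C\Lambda.
$$

(c) Every feasible $X$ with $\|Y-X\|_\Omega\le\|Y-X_\natural\|_\Omega$ satisfies $\|X-X_\natural\|_F^2\le C\Lambda$.

*Proof:* See Appendix G. ∎

Per entry, the remainder is
$$
\frac\Lambda n\le\frac{ML}{S^3}+\frac{\log(2S)}{S^2}+\frac{MK^3\log I}{I^3}.
$$
It involves neither $\|A\|_0$ nor an additive noise floor. It does grow as the noise decreases, and the next theorem shows that this growth is real.

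*Theorem 2 (Mask Leakage):* There is $\sigma_0=\sigma_0(\rho)>0$ with the following property. Let Assumption 1 hold, with $S\le K^{1/12}$ and $0\le\sigma\le\sigma_0$. The numbers $S,M,\sigma$ may vary with $I$. With high probability, $X_\natural$ is feasible and there is a feasible $X$ such that
$$
\|X-X_\natural\|_F^2\ge c\min\{n,MNL\},\qquad
\|X-X_\natural\|_\Omega^2\le Ce^{-c/\sigma}\|X-X_\natural\|_F^2 .
$$
If $\sigma\le1/(256\log I)$, then with high probability $X=X_\natural$ on all of $\Omega$. In particular, $X$ is an optimal solution when $\sigma=0$.

*Proof:* See Appendix H. ∎

Thus, whatever constant multiplies the first term of (6), the remainder must be at least of order $\min\{n,MNL\}$ once $\sigma$ is small enough. It cannot be replaced by the parameter count $\Lambda_0$.

*Corollary 1:* In Theorem 2, suppose also that $K\le\sqrt I$, $ML\ge S\log(2S)$ and $\sigma\le1/(256\log I)$. Consider the feasible fields that fit the data at least as well as $X_\natural$. With high probability, their largest mean squared error lies between two positive constant multiples of $\min\{1,ML/S^3\}$.

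*Proof:* The assumptions give $\Lambda_0\le CMNL$ for large $I$, and $n/8\le NS^3\le n$. Combine Theorem 1(c), the trivial bound $4n$, and Theorem 2. ∎

Theorem 2 exhibits one bad field. At a fixed noise level, we can also describe all optimal solutions.

*Theorem 3 (Noise Copying):* For each $\varepsilon>0$ there is $\sigma_1>0$, and for each $\sigma\in(0,\sigma_1]$ there is $S_0=S_0(\varepsilon,\sigma,\rho)$, with the following property. Let Assumption 1 hold, with $K\le I^{1-\theta}$ and with $\sigma$, $S\ge S_0$ and $M$ fixed. With high probability, every optimal solution satisfies
$$
\left|\frac{\|X^\ast-X_\natural\|_\Omega^2}{\sigma^2|\Omega|}-\kappa\right|\le\varepsilon,\qquad
\kappa=\min\Big\{1,\frac{2M}{\rho S^3}\Big\}.
$$

*Proof:* See Appendix I. ∎

In this regime the model has $(3/S^2+o(1))n$ trainable parameters, an arbitrarily small fraction of $|\Omega|$. It nevertheless absorbs noise like a linear model of dimension $\min\{2MN,|\Omega|\}$.

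## V. Discussions

**Relation to the sparsity bound:** Our examples use many nonzeros per attention row, so they do not contradict [1]. For a very sparse map and large $M$, the count in [1] can be smaller than $\Lambda$. Also, [1] allows deterministic noise, whereas Lemma 5 uses its Gaussian density.

**Choice of hyperparameters:** Theorem 3 compares $2M$ with the expected number of observations per cell. In the single-head radio map experiments of [1], these numbers are $576$ and at most $40$. Those experiments use small grids and fiber-wise sampling, so our theorems do not apply to them directly. Our lower bounds also make no claim about the point at which Adam stops.

**Adding noise:** For noiseless data, adding independent Gaussian noise of a fixed level to the observed entries reduces $L$ from $1+\log I$ to a constant. The representation error in Theorem 1 then refers to the feasible set of the perturbed data.

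## VI. Conclusion and Future Directions

We bounded the cost of computing a Tucker core from the observations. For generalization, it is at most of order $L$ per query or key coordinate, and a constant field attains this order under the conditions of Theorem 2. For noise fitting under the conditions of Theorem 3, each such coordinate costs one degree of freedom.

For $\sigma>0$, we have not shown that the factor $L$ is necessary for *exact* minimizers. Lower bounds for windows of bounded size, the dependence on a vanishing sampling rate, and fiber-wise sampling also remain open.

## Appendix

Besides standard sub-Gaussian tail bounds, we use three published results.

- **Hanson–Wright inequality [12].** If $x$ has independent centered coordinates with sub-Gaussian norms bounded by a constant, then
$$\Pr(|x^{\mathsf T}Qx-\mathbb E\,x^{\mathsf T}Qx|>u)\le2\exp\big(-c\min\{u^2/\|Q\|_F^2,\ u/\|Q\|_{\rm op}\}\big).$$
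- **Warren's bound, in the form of [13].** A family of $m$ real polynomials of degree at most $d$ in $p\le m$ variables has at most $(8edm/p)^p$ sign patterns in $\{-,0,+\}^m$.
- **Universal approximation [14].** One-hidden-layer ReLU networks approximate every continuous function uniformly on compact sets.

We also use an elementary bound. Let $o_i$ be independent Bernoulli variables with means at least $\rho/2$, and let $w_i\in[0,1]$. Since $1-e^{-w}\ge w/2$ on $[0,1]$, we have $\mathbb E e^{-o_iw_i}\le e^{-\rho w_i/4}$. Hence
$$
\Pr\Big(\sum_io_iw_i\le\frac\rho4\sum_iw_i-u\Big)\le e^{-u}. \tag{7}
$$

### A. Proof of Lemma 1

The entries of $Y$ are i.i.d. and uniformly sub-Gaussian, with mean $\rho/2$ and variance $v\ge\rho(1-\rho)/4$. Thus (i) fails with probability at most $2Ne^{-cK}$.

Put $\bar p_j=p_j-(\rho/2)\mathbf 1$. The inner product $\langle\bar p_j,\bar p_{j'}\rangle$ is a quadratic form in the centered entries of $Y$. Its matrix has operator norm one and squared Frobenius norm $K^3$. Its mean is $vK^3\delta_{jj'}$, even for overlapping cubes, because a nonzero shift fixes no entry. By Hanson–Wright, all these forms are within $vK^2/2$ of their means, except with probability $2N^2e^{-cK}\to0$.

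Let $\tilde p_j$ be the projection of $p_j$ orthogonal to $\mathbf 1$. By (i), $\langle\tilde p_j,p_{j'}\rangle$ differs from $\langle\bar p_j,\bar p_{j'}\rangle$ by at most $K$. For large $I$, therefore,
$$
\Big|\frac{\langle\tilde p_j,p_{j'}\rangle}{vK^3}-\delta_{jj'}\Big|\le\frac1K\qquad\text{for all }j,j'.
$$

Let $\Gamma$ be the $H\times H$ matrix of these normalized products between anchors. As $H/K\le1/2$, each row of $\Gamma^{-1}$ has $\ell_1$ norm at most $2$. Define
$$
\lambda_a=\sum_b(\Gamma^{-1})_{ab}\,\frac{\tilde p_{(b,b,b)}}{vK^3}.
$$
Then $\langle\lambda_a,p_{(b,b,b)}\rangle=\delta_{ab}$, and $|\langle\lambda_a,p_j\rangle|\le2/K$ for non-anchors. Also $\|\lambda_a\|\le1$ for large $I$. The map
$$W'=W+\sum_a(u_a-Wp_{(a,a,a)})\lambda_a^{\mathsf T}$$
has the required properties. ∎

### B. Proof of Lemma 2

Write $\mathbb R^M=\mathbb R\times\mathbb R^{M-3}\times\mathbb R\times\mathbb R$. Use the queries $q_j=(\mu_j,\eta z_j,0,0)$, which are linear in $p_j$. Put $g_j=\mu_j/\|q_j\|$. Then $1\ge g_j\ge1-\eta^2R^2\ge15/16$.

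Start from the keys $(-\mu_j,0,0,0)$. By Lemma 1, reprogram the $H$ anchors to have the following keys:

- two copies of $(\tfrac12+\eta^2b_a,\ \eta w_a,\ \star,\ 0)$ for each unit $a$;
- $Z$ pairs of copies of the *reference key* $(\tfrac12,0,\star,0)$.

Each $\star$ is chosen to make a unit vector, which is possible because $\eta R\le1/4$. The other keys move by at most $0.06$, so their scores against all queries are below $-1/2$. All query and key norms exceed $1/2$, so the floor in (2) is inactive.

In row $j$, a reference key has score $g_j/2$. A key for unit $a$ has score
$$
g_j/2+g_j\eta^2\big(\langle w_a,z_j\rangle/\mu_j+b_a\big).
$$
If the threshold were at least $g_j/2$, the row would sum to at most $2U\eta^2\cdot3R^2<1$. Hence the threshold is $g_j/2-\pi_j$ with $\pi_j>0$. Each of the $2Z$ reference keys has weight $\pi_j$, so $\pi_j\le1/(2Z)$. The threshold is then positive, and only anchors receive weight. Each copy of unit $a$ has weight
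$$
g_j\eta^2\big(\langle w_a,z_j\rangle/\mu_j+b_a+\zeta_j\big)_+,\qquad \zeta_j=\frac{\pi_j}{g_j\eta^2}\le\frac1{Z\eta^2}.
$$

To assign a rank-one tensor $t^1\circ t^2\circ t^3$ to anchor $h$, let $v^l_{xh}$ equal $t^l$ on the $x$-th block of $S$ coordinates and zero elsewhere. By (3), row $j$ then adds this tensor, multiplied by the weight of anchor $h$, to cell $j$.

Assign $\eta^{-2}T_a$ to the first copy of unit $a$, and zero to the first member of each reference pair. Assign the constant tensor $2\alpha$ to the second member of *every* pair. For these constant tensors, extend the last block to the end of each axis. The second members carry total weight exactly $1/2$ in each row, so they contribute $\alpha$ everywhere. Set all remaining value columns to zero. This gives (5), and the norm bounds follow from the construction. ∎

### C. Proof of Lemma 3

Take $R=\log I$, $\eta=R^{-2}$ and $Z=\lceil R^5\rceil$. With high probability, $R$ bounds all $\|B_1y_j\|$, all $\|B_2y_j\|$ and the fixed network weights.

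Carry out Appendix B for $(B_1,F_1)$, but start from the keys $(-\mu_j,\eta B_2y_j,0,0)$. The non-anchor scores remain below $-1/2$, so (5) holds. Its right side equals $\alpha+F_1(B_1y_j)+o(1)$ uniformly in $j$. Here $H=O(R^5)$, and every key has last coordinate zero.

For each unit $(w,b,T)$ of $F_2$, reserve one further diagonal cube, called a *query anchor*. Let $H'=H+O(1)$ be the total number of anchors. Put
$$
u=(-\eta b,w,0,0),\qquad \Delta=\sum_j\langle u,\hat k_j\rangle_+ .
$$
For every $j$ outside the first $H$ anchors, $\|k_j\|=1+O(R^{-2})$, and reprogramming moved $k_j$ by $O(H/K)$. Uniformly over these $j$,
$$
\eta^{-1}\langle u,\hat k_j\rangle=\langle w,B_2y_j\rangle+b+o(1). \tag{8}
$$

If $\Delta\le\|u\|$, then (8) shows that the unit is $o(1)$ on all but $o(N)$ cells, and we omit it.

Otherwise, use Lemma 1 to set the query of its anchor to $u/\Delta+(0,0,0,\star)$, a unit vector. The positive parts of the scores in this row sum to one. Its threshold is therefore zero, and its weights are exactly $\langle u,\hat k_j\rangle_+/\Delta$. If the anchor has diagonal index $h$, let $v^l_{hx}$ be the $l$-th factor of $(\Delta/\eta)T$, placed on block $x$. By (8), this row adds the output of the unit, up to $o(1)$, to each cell covered by (8).

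Reprogramming changes the other queries, and hence their scores, by $O(1/K)$. A SparseMax threshold moves by at most the largest change in a score. These rows therefore still attend only to the first $H$ anchors, and their outputs change by $O(H\eta^{-2}/K)=o(1)$.

Finally, set $v^l_{xy}=0$ whenever $x,y\le H'$. This removes every conflict between the two assignments of value columns. It does not affect the cells whose three indices exceed $H'$, which are all but $o(N)$ of the cells. Since $\Delta=O(N)$, all parameter norms are below $\beta$ for large $I$. ∎

### D. Proof of Lemma 4

Let $\delta=I^{-50}$. Take $\delta$-nets of the Frobenius balls of radius $\beta$ for $W_Q$ and $W_K$. Each pair of net points defines a linear map $\Phi:Y\mapsto(q_j,k_j)_j$. These maps form $\mathcal W$, and $\log|\mathcal W|\le CK^3M\log I$.

Given $z=(q_j,k_j)_j$, normalize its vectors as in (2), round them to a fixed $\delta$-net of the unit ball, and form the attention map. Let the value matrices range over all real matrices. Round each entry of the resulting $\tanh G$ down to the grid $-1+\mathbb Z/(2S^2)$. The rounded fields form $\mathcal L(z)$.

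We count these fields by sign patterns, as in [15]. For a fixed attention map, the entries of $G$ are cubic polynomials in at most $p=\lceil3n/S^2\rceil$ variables. The rounded field is determined by the signs of at most $4S^2n$ such polynomials. Warren's bound gives $|\mathcal L(z)|\le(32eS^4)^p$. The normalized vectors have at most $(3/\delta)^{2MN}$ possible roundings, which gives the bound on the union.

For the approximation, note that $\hat x$ is the projection of $\beta x$ onto the unit ball, so normalization is $\beta$-Lipschitz. If $\|Y\|_F\le4\sqrt n$, passing to the two nets changes each score by at most $10\delta\beta\sqrt n$. SparseMax is $1$-Lipschitz, so $G$ changes by at most
$$10\delta\beta^4N\sqrt n\le\frac1{2S^2}$$
in Frobenius norm. The final rounding adds at most $1/(2S^2)$ per entry. ∎

### E. Proof of Lemma 5

The idea is to reveal half of the observed locations. The noise at those locations then has a fixed covariance, and it hides most of the remaining mask.

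**Step 1: Splitting the sample.** Let $\phi_i$ be the columns of $\Phi$. For $\Theta\subset[n]$, define
$$
\Sigma_\Theta=\sum_{i\in\Theta}\phi_i\phi_i^{\mathsf T},\qquad 
\tau_i(\Theta)=\phi_i^{\mathsf T}\Sigma_{\Theta\cup\{i\}}^{+}\phi_i\in[0,1],
$$
where the superscript $+$ denotes the pseudoinverse. Then $\sum_{i\in\Theta}\tau_i(\Theta)=\operatorname{rank}\Sigma_\Theta\le r$. If $i\notin\Theta$ and $\tau_i(\Theta)\le1/2$, then $\phi_i$ lies in the range of $\Sigma_\Theta$, and the Sherman–Morrison formula gives
$$
\phi_i^{\mathsf T}\Sigma_\Theta^+\phi_i=\frac{\tau_i(\Theta)}{1-\tau_i(\Theta)}\le2\tau_i(\Theta). \tag{9}
$$

Form $\Theta$ by keeping each element of $\Omega$ independently with probability $1/2$. As observed in [10], $\tau_i(\Theta)$ does not depend on whether $i$ is kept. Conditionally on the data, therefore,
$$
\mathbb E\sum_{i\in\Omega\setminus\Theta}\tau_i(\Theta)=\mathbb E\sum_{i\in\Theta}\tau_i(\Theta)\le r.
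$$
The event $E_0=\{\sum_{i\in\Omega\setminus\Theta}\tau_i(\Theta)\le2r\}$ thus has conditional probability at least $1/2$.

Conditionally on $\Theta$ instead, the variables $O_i$, $i\notin\Theta$, are independent Bernoulli with mean $\rho/(2-\rho)\ge\rho/2$. Put
$$h(\Theta)=\sum_{i\notin\Theta}\tau_i(\Theta),\qquad h_0=\frac{4(2r+t)}{\rho}.$$
By (7), $\Pr(E_0,\ h(\Theta)>h_0)\le e^{-t}$. The event $E$ that the lemma's conclusion fails depends only on the data. Hence
$$
\Pr(E)\le2\Pr(E\cap E_0)\le2e^{-t}+2\Pr(E,\ h(\Theta)\le h_0). \tag{10}
$$

**Step 2: A Gaussian channel.** Fix $\Theta$ with $h(\Theta)\le h_0$. Call $i\notin\Theta$ *heavy* if $\tau_i(\Theta)>1/2$, and *light* otherwise. There are at most $2h_0$ heavy indices. Condition also on their mask and noise variables.

Let $d=\operatorname{rank}\Sigma_\Theta$, and suppose first that $d\ge1$. Choose $\Psi\in\mathbb R^{d\times r}$ with $\Psi\Sigma_\Theta\Psi^{\mathsf T}=\mathrm{Id}$. This map is injective on the range of $\Sigma_\Theta$. Let $\Xi$ have the columns $\Psi\phi_i$ for light $i$. By (9), $\|\Xi\|_F^2\le2h_0$.

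Under our conditioning, $\Phi Y$ is a fixed affine function of
$$
\xi=\Xi\,(Y_{\rm light}-\mathbb EY_{\rm light})+\sigma\mathbf g,\qquad \mathbf g=\sum_{i\in\Theta}\gamma_i\Psi\phi_i .
$$
The vector $\mathbf g$ is standard normal in $\mathbb R^d$ and independent of the light variables.

Put $\Gamma=\Xi\Xi^{\mathsf T}+\sigma^2\mathrm{Id}$. The matrix $\Gamma^{-1/2}[\Xi,\ \sigma\mathrm{Id}]$ has $d$ orthonormal rows. By Hanson–Wright, with probability at least $1-e^{-t}$, the vector $\xi$ lies in
$$
\mathcal K=\{x:x^{\mathsf T}\Gamma^{-1}x\le R_0\},\qquad R_0=C(r+t).
$$
A $d$-dimensional ball of radius $\sqrt{R_0}$ has volume at most $(2\pi eR_0/d)^{d/2}$. Applying the arithmetic–geometric mean inequality to the eigenvalues of $\Gamma$ gives
$$
\frac{\operatorname{vol}\mathcal K}{(2\pi\sigma^2)^{d/2}}
\le\Big[\frac{eR_0}{d}\Big(1+\frac{2h_0}{d\sigma^2}\Big)\Big]^{d/2}
\le\sigma^{-r}e^{R_0/2+h_0}. \tag{11}
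$$

**Step 3: Change of measure.** For fixed $x\in\mathbb R^d$, let $E_x$ be the event that some $w$ in the list corresponding to $\xi=x$ satisfies
$$
\sum_{i\text{ light}}O_iw_i\le\frac\rho4\sum_{i\text{ light}}w_i-u .
$$
By (7), $\Pr(E_x)\le e^{D-u}$. Given the light variables, $\xi$ has density at most $(2\pi\sigma^2)^{-d/2}$. Fubini's theorem and (11) yield
$$
\Pr(E_\xi,\ \xi\in\mathcal K)\le(2\pi\sigma^2)^{-d/2}\int_{\mathcal K}\Pr(E_x)\,dx\le e^{-t}
$$
for $u=r\log(1/\sigma)+R_0/2+h_0+D+t$. Thus $\Pr(E_\xi)\le2e^{-t}$. If $d=0$, the list is fixed by the conditioning, and the same bound follows directly from (7).

Outside $E_\xi$, every $w$ in the list satisfies
$$
\sum_iw_i\le\sum_{i\in\Theta}w_i+2h_0+\frac4\rho\Big(\sum_{i\text{ light}}O_iw_i+u\Big).
$$
This implies the claimed inequality. Substituting into (10) gives $\Pr(E)\le6e^{-t}$. ∎

### F. Proof of Lemma 6

Put $D=\max_z\log|\mathcal L(z)|$ and $t=\log|\mathcal W|+I$. Since $S\le I/2$, we have $\Lambda_0\ge I$, and so $D+t\le C\Lambda_0$.

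Condition on $\Omega$ and fix $\Phi\in\mathcal W$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\Omega$ onto the row space of $\Phi$ restricted to $\Omega$. Its rank is at most $r_0$. The list $\mathcal L(\Phi Y)$ is determined by $\Pi\gamma$, which is independent of $(\mathrm{Id}-\Pi)\gamma$. Except with probability $3e^{-t}$, Gaussian tail bounds give
$$
\|\Pi\gamma\|\le\sqrt{r_0}+\sqrt{2t},\qquad
|\langle(\mathrm{Id}-\Pi)\gamma,X'-X_\natural\rangle_\Omega|\le\sqrt{2(D+t)}\,\|X'-X_\natural\|_\Omega
$$
for all $X'$ in the list. Take a union bound over $\mathcal W$.

Also, $\|\gamma\|_F\le3\sqrt n$ except with probability $e^{-2n}$, and then $\|Y\|_F\le4\sqrt n$. By Lemma 4, each feasible $X$ has a list member $X'$ with $\|X-X'\|_F\le\sqrt n/S^2$. Replacing $X'$ by $X$ costs at most
$$\big(3\sqrt n+\sqrt{r_0}+C\sqrt{\Lambda_0}\big)\frac{\sqrt n}{S^2}\le C\Lambda_0. \qquad ∎$$

### G. Proof of Theorem 1

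To each list member $X'$ associate the vector $w_i=(X'_i-X_{\natural,i})^2/4\in[0,1]$.

If $\sigma\ge1/I$, apply Lemma 5 to every $\Phi\in\mathcal W$, with $r=2MN$ and $t=\log|\mathcal W|+I$. If $\sigma<1/I$, apply (7) and a union bound over the fixed set $\bigcup_z\mathcal L(z)$. In both cases, (6) holds for all members of the lists $\mathcal L(\Phi Y)$ with probability at least $1-Ce^{-I}$. Passing to feasible fields by Lemma 4 adds at most $Cn/S^4$. This proves (a).

For any field $X$,
$$
\|Y-X\|_\Omega^2=\sigma^2\|\gamma\|_\Omega^2-2\sigma\langle\gamma,X-X_\natural\rangle_\Omega+\|X-X_\natural\|_\Omega^2. \tag{12}
$$
For feasible $X$, Lemma 6 bounds the magnitude of the middle term by $\frac12\|X-X_\natural\|_\Omega^2+C\Lambda$. Comparing the loss of $X^\ast$ with that of any feasible $X$ gives
$$
\|X^\ast-X_\natural\|_\Omega^2\le3\|X-X_\natural\|_\Omega^2+C\Lambda .
$$
With (a), this proves (b). Comparing with the loss $\sigma^2\|\gamma\|_\Omega^2$ of $X_\natural$ proves (c) in the same way. ∎

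### H. Proof of Theorem 2

We store bits in the digits of a real number, a device familiar from VC-dimension lower bounds [16]. Here the bits come from the mask.

**Encoding.** Let $\sigma_0\le1/4$ and $\omega=K^{1/12}$. Put
$$
d=\big\lfloor\min\{S^3,\ \tfrac12\log_2(1/\sigma),\ \log_2\omega\}\big\rfloor,\qquad m=\min\{M-3,\lfloor S^3/d\rfloor\}.
$$
For large $I$, we have $d\ge\max\{1,\,c\min(S^3,L)\}$. Consequently,
$$
Nmd\ge c\min\{n,MNL\}. \tag{13}
$$

Choose $m$ disjoint groups of $d$ entries, at the same positions in each cell. Each group uses one coordinate of $z_j=By_j$. For a group with entries $i_0,\dots,i_{d-1}$, this coordinate is
$$
z=2\sum_{l=0}^{d-1}2^lY_{i_l}=\sum_l2^lO_{i_l}+2\sigma\sum_l2^lO_{i_l}\gamma_{i_l}.
$$
The first sum is an integer whose digits are the mask. Call the group *good* if the noise term has magnitude at most $1/4$.

Since $2^d\le\sigma^{-1/2}$, the noise term has conditional variance at most $4\sigma/3$. The groups are therefore bad independently, each with probability at most $\pi=2e^{-1/(64\sigma)}$. For $\sigma=0$, all groups are good.

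**Decoding.** The trapezoid
$$
\chi(x)=6\big[(x+\tfrac12)_+-(x+\tfrac13)_+-(x-\tfrac13)_++(x-\tfrac12)_+\big]
$$
equals one for $|x|\le1/3$ and zero for $|x|\ge1/2$. Let $\psi_l(x)$ be the sum of $\chi(x-k)$ over the integers $0\le k<2^d$ whose $l$-th digit is zero. Take the network that outputs $-3\psi_l(z)$ at entry $i_l$ of each group and zero elsewhere. It has $U\le4\omega^4$ units.

With high probability, $\max_i|Y_i|\le\omega^{1/2}/2$. We may then apply Lemma 2 with
$$
R=\omega^3,\qquad\eta=\frac1{8\omega^5},\qquad Z=\lceil50/\eta^2\rceil .
$$
Indeed, $H=O(\omega^{10})$, while $K=\omega^{12}$ and $J\ge K/S\ge\omega^{11}$. The norm bounds of Lemma 2 show that the resulting field $X$ is feasible. Setting all $T_a=0$ shows that $X_\natural$ is feasible too.

In a good group, $z/\mu_j+\zeta_j$ is within $1/4+1/50+o(1)<1/3$ of the integer encoding the mask. By (5), $X=1/2$ exactly at the observed entries of the group. At its unobserved entries, $X=\tanh(\alpha-3g_j)<0$. Outside the groups, $X=1/2$.

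**Counting errors.** Choose $\sigma_0$ so that $2\sqrt\pi\le(1-\rho)/4$. By Chebyshev's inequality, at most $2Nm\sqrt\pi$ groups are bad, except with probability $1/(Nm)$. With high probability, at least $(1-\rho)Nmd/2$ entries of the groups are unobserved. Hence
$$
\|X-X_\natural\|_F^2\ge\frac{1-\rho}{16}\,Nmd,\qquad
\|X-X_\natural\|_\Omega^2\le5\sqrt\pi\,Nmd .
$$
Together with (13), this proves both inequalities. If $\sigma\le1/(256\log I)$, then $n\pi\to0$, so with high probability there are no bad groups. ∎

### I. Proof of Theorem 3

Let $0<\varepsilon<1$. We prove the statement with $C\sqrt\varepsilon$ in place of $\varepsilon$, for an absolute constant $C$. This suffices. Choose $\sigma_1\le1$ so that
$$\mathbb E(\sigma|\gamma_1|-1/4)_+^2\le\varepsilon\sigma^2\qquad\text{for all }\sigma\le\sigma_1.$$

**Step 1: An ideal decoder.** We use the analog compression argument of [17]. Put
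$$
m=M-3,\qquad d=\min\{\lfloor S^3/2\rfloor,\ \lfloor(1-\varepsilon)m/\rho\rfloor\}.
$$
Choose two disjoint sets $D_1,D_2$ of $d$ positions in a cell. Let $B_l$ have zero columns outside $D_l$. On $D_l$, let it be a Vandermonde matrix with distinct nodes, so that any $m$ or fewer of these columns are independent.

Let $E\subset D_l$ be the set of observed positions. Given $E$, the vector $B_ly_j$ has a density on the span of the columns in $E$. Let $E'\subset D_l$ have fewer than $m$ elements. Almost surely, $B_ly_j$ lies in the span of the columns in $E'$ only if all columns in $E$ do. By independence of the columns, this forces $E\subset E'$.

Consequently, if $|E|<m$, the restriction of $y_j$ to $D_l$ is almost surely the only vector on $D_l$ with fewer than $m$ nonzeros and image $B_ly_j$. If $|E|\ge m$, there is almost surely no such vector.

Define a Borel map $f_l$ as follows. If this sparse preimage exists and is unique, replace each of its nonzero entries $y$ by $\operatorname{artanh}(\bar y)-\alpha$, where $\bar y$ is $y$ clipped to $[1/4,3/4]$. Otherwise output zero. Let $X^{\rm id}$ equal
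$$\tanh\big(\alpha+f_1(B_1y_j)+f_2(B_2y_j)\big)$$
on cell $j$, and $1/2$ outside the cells.

Up to a null set, decoding success depends only on the mask. A decoded observation therefore has expected squared residual at most $\varepsilon\sigma^2$. Any other observation has expected squared residual $\sigma^2$.

Let $\nu\sim\operatorname{Bin}(d,\rho)$. If $\nu\ge m$, then $\nu-\rho d\ge\varepsilon\nu$, and so
$$\mathbb E[\nu\mathbf 1\{\nu\ge m\}]\le\frac{\sqrt d}{\varepsilon}.$$
The expected number of decoded observations per cell is thus at least $2\rho d-2\sqrt d/\varepsilon$. For large $S$, uniformly in $M$, this is at least $(\kappa-2\varepsilon)\rho S^3$.

The cells are i.i.d. and cover a fraction $1-o(1)$ of the grid. By the law of large numbers, with high probability,
$$
\|Y-X^{\rm id}\|_\Omega^2\le(1-\kappa+4\varepsilon)\sigma^2|\Omega| .
$$

**Step 2: A feasible approximation.** Fix $\varepsilon'\in(0,1)$. By Lusin's theorem and universal approximation, there are networks $F_l$ such that
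$$\Pr\big(\|F_l(B_ly_j)-f_l(B_ly_j)\|_\infty>\varepsilon'\big)<\varepsilon'.$$
Lemma 3 and the law of large numbers then give, with high probability, a feasible $X$ within $3\varepsilon'$ of $X^{\rm id}$ on all but $4\varepsilon'N$ cells.

Both fields are bounded by one, so $\|X-X^{\rm id}\|_F^2\le C\varepsilon'n$ for large $I$. Since $\|Y\|_F\le4\sqrt n$, their losses differ by at most $C\sqrt{\varepsilon'}\,n$. Choosing $\varepsilon'$ small in terms of $\varepsilon,\sigma,\rho$, we obtain
$$
\|Y-X^\ast\|_\Omega^2\le(1-\kappa+5\varepsilon)\sigma^2|\Omega| \tag{14}
$$
for every optimal solution.

**Step 3: The error of a minimizer.** Put $x=\|X^\ast-X_\natural\|_\Omega/(\sigma\sqrt{|\Omega|})$. In probability,
$$
\frac{r_0}{|\Omega|}\to\kappa,\qquad\frac{\|\gamma\|_\Omega^2}{|\Omega|}\to1,\qquad\frac{\Lambda_0}{|\Omega|}\to\frac{\log(2S)}{\rho S^2}.
$$
For $S\ge S_0(\varepsilon,\sigma,\rho)$, identity (12) and Lemma 6 therefore give, with high probability and simultaneously for all optimal solutions,
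$$
\frac{\|Y-X^\ast\|_\Omega^2}{\sigma^2|\Omega|}\ge1-\varepsilon-2(\sqrt\kappa+\varepsilon)x+x^2 .
$$
Combining this with (14) yields $(x-\sqrt\kappa-\varepsilon)^2\le9\varepsilon$. Hence $|x^2-\kappa|\le C\sqrt\varepsilon$. ∎
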